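\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\def\RR{\mathbb R}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\calR{\mathcal R}
\def\calS{\mathcal S}
\def\calE{\mathcal E}
\def\one{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{The Cost of a Few Predictions:\\ Optimal Rates of Regression from Inner Product Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel methods access their inputs through inner products, and the number of inner products they read is a basic measure of their cost. Lower bounds on this number have been proved for algorithms that must return a whole fitted model. They leave open whether predictions at a few given points can be obtained more cheaply. In this paper we answer this question for Gaussian inputs. Suppose that the covariance in $\RR^d$ is within $\gamma\le\frac12$ of the identity, the squared norm of the regression vector is at most $\varepsilon\le1$, and the noise variance is one. With $N$ examples and $Q$ adaptive inner product queries, we prove that the minimax risk at $T\le d$ test points is
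$$\min\Big\{\varepsilon,\ \frac dN+\frac{dT}Q+\min\Big(\gamma^2\varepsilon,\ (\gamma^2+\varepsilon)\frac{d^2}Q\Big)\Big\}$$
up to logarithmic factors in $Q$. Thus one optimal prediction may cost anything between $N$ and $Nd$ queries, and the intermediate costs are attained by a bias corrected estimator. We also prove that, for every fixed Gaussian design with polynomially decaying eigenvalues and every order of the source condition, one optimal prediction costs as much as training the whole model, up to logarithmic factors. The lower bounds rest on a general result about adaptive queries to a Wishart matrix, which we prove by splitting the matrix into layers and letting each layer fit the residual of the previous one.
\end{abstract}

\section{Introduction}

Kernel methods are widely used in regression, but the kernel matrix of $N$ observations has $N^2$ entries and is often too expensive to compute. Many algorithms read only a part of it. Examples are Nystr\"om methods \cite{EM,RCR,MM} and the divide and conquer approach \cite{ZDW,SW}. Under suitable conditions, about $Nd_{\rm eff}$ entries suffice for the optimal statistical accuracy, where $d_{\rm eff}$ is the effective dimension.

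Less is known about how many entries are necessary. Cesa-Bianchi, Mansour and Shamir \cite{CMS} gave lower bounds for minimizing the training objective. Fern\'andez, Woodruff and Yasuda \cite{FWY} proved that order $Nd_{\rm eff}$ entries are needed to approximate the coefficient vector of kernel ridge regression, which settled a variant of a question of El Alaoui and Mahoney \cite{EM}. They pointed out that this criterion does not measure predictive performance, and asked for tight lower bounds for the statistical risk \cite[Section 1.4]{FWY}.

Once prediction is the goal, the algorithm need not produce a model at all. It can wait for the test points and choose its queries for them. This can save a great deal. On the block diagonal matrices of \cite{CMS,FWY}, the $N$ entries that involve a test point reveal its block, and nothing else is needed. The same $N$ entries suffice for isotropic Gaussian inputs. We therefore ask how many queries are needed for statistically optimal predictions at a few given points, and when this is cheaper than training. We make three contributions.
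\begin{itemize}
\item First, for well conditioned Gaussian inputs we determine the minimax risk, up to logarithmic factors, as a function of the sample size, the query budget, the number of test points, the dimension, the signal strength and the distance of the covariance from the identity. For weak signals and nearly isotropic inputs, a bias corrected estimator is polynomially cheaper than training.
\item Second, for each Gaussian design with polynomially decaying eigenvalues we show that even one optimal prediction needs $Nd_{\rm eff}$ queries, up to logarithmic factors. The design is fixed and may be known to the learner. A divide and conquer estimator matches the bound for all orders of the source condition.
\item Third, we develop a framework for lower bounds against algorithms that read exact entries of a Gaussian Gram matrix in an arbitrary adaptive order. Roughly, each entry carries about $1/m$ of the information of one example about a given direction, where $m$ is the number of other coordinates of at least the same variance.
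\end{itemize}

Section \ref{sec:results} gives the setting and the main results and compares them with earlier work. Section \ref{sec:framework} states the framework and applies it to a fixed covariance. After some preliminaries in Section \ref{sec:pre}, the two main theorems are proved in Sections \ref{sec:iso} and \ref{sec:poly}. The theorem behind the framework is proved in Section \ref{sec:mask}, and Section \ref{sec:conclusion} discusses what remains open.

\section{Problem setting and main results}\label{sec:results}

Let $x$ be a centered Gaussian vector in $\RR^d$ or in a separable Hilbert space. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. In an eigenbasis we write $x=\Sigma^{1/2}\xi$, where $\xi$ has independent standard normal coordinates. The response is
$$y=f^*(x)+\epsilon,\qquad f^*(x)=\ip v\xi=\sum_jv_j\xi_j,$$
where $\|v\|<\infty$ and $\epsilon$ is an independent standard normal variable. In finite dimension $f^*(x)=\ip wx$ with $v=\Sigma^{1/2}w$.

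There are $N\ge1$ training examples $(x_i,y_i)$ and $T\ge1$ test inputs $x_1',\dots,x_T'$, all independent and with the same input distribution. A \emph{learner} sees all the responses $y_i$. It makes at most $Q\ge1$ queries, each of which returns the exact inner product of two of the $N+T$ inputs, possibly equal. Then it outputs $\hat y_1,\dots,\hat y_T$. It may be randomized, may choose each query using all earlier answers, and has unlimited computing power. For a class of distributions, the minimax risk is
$$\calR=\inf_{\rm learners}\ \sup_{\rm distributions}\ \bE\Big[\frac1T\sum_{t=1}^T\big(\hat y_t-f^*(x_t')\big)^2\Big].$$

Any method that trains and evaluates a model using entries of the Gram matrix is a learner. One evaluation of a Gaussian, polynomial or other rotation invariant kernel is determined by three inner products, so our lower bounds also apply to methods that use such kernels on these inputs. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

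\subsection{Nearly isotropic inputs}

\noindent{\bf Assumption 1.} The inputs lie in $\RR^d$, $\|\Sigma-I\|\le\gamma$ and $\|w\|^2\le\varepsilon$, where $0\le\gamma\le\frac12$ and $0<\varepsilon\le1$.

\begin{theorem}\label{thm:iso}
Let $1\le T\le d$, $\ell=\log(N+T+d+2)$ and
$$\Phi(Q)=\min\Big\{\varepsilon,\ \frac dN+\frac{dT}Q+\min\Big(\gamma^2\varepsilon,\ (\gamma^2+\varepsilon)\frac{d^2}Q\Big)\Big\}.$$
The minimax risk over all $(\Sigma,w)$ satisfying Assumption 1 obeys
$$c\,\Phi(Q\ell^7)\le\calR\le C\,\Phi(Q).$$
\end{theorem}

Suppose that $N\gg d/\varepsilon$, so that the risk with unlimited queries is of order $d/N$. Up to the factor $\ell^7$, the budget needed to attain this order is
$$NT\quad\hbox{if }\gamma^2\varepsilon=O(d/N),\qquad\quad N\big(T+(\gamma^2+\varepsilon)d\big)\quad\hbox{if }\gamma^2\varepsilon\gg d/N.$$
About $Nd$ queries determine the entire Gram matrix. Hence, if $\gamma$ is a positive constant, one prediction is essentially as expensive as reading all the data. On the other hand, for $T=1$, $\gamma^2=\varepsilon=d^{-1/2}$ and $N=d^3$, the cost is $N\sqrt d$.

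\subsection{Polynomially decaying eigenvalues}

\noindent{\bf Assumption 2.} There are $\alpha>1$ and $a_1,a_2>0$ such that $a_1j^{-\alpha}\le\lambda_j\le a_2j^{-\alpha}$ for all $j\ge1$.

\medskip
\noindent{\bf Assumption 3.} There is $r>0$ such that $\sum_jv_j^2\lambda_j^{-2r}\le1$.

\medskip
Assumption 3 is the usual source condition. For $r\ge\frac12$ it places $f^*$ in the reproducing kernel Hilbert space of the linear kernel, while for $r<\frac12$ the function may lie outside this space.

\begin{theorem}\label{thm:poly}
Fix any $\Sigma$ satisfying Assumption 2 and any $r>0$. Let $T=1$ and $\ell=\log(N+Q+2)$. The minimax risk over all $v$ satisfying Assumption 3 obeys
$$c\Big(N^{-\frac{2\alpha r}{2\alpha r+1}}+(Q\ell^7)^{-\frac{\alpha r}{\alpha r+1}}\Big)\le\calR\le C\Big(N^{-\frac{2\alpha r}{2\alpha r+1}}+Q^{-\frac{\alpha r}{\alpha r+1}}\Big),$$
where $c$ and $C$ depend only on $\alpha,r,a_1,a_2$.
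\end{theorem}

The first term is the classical minimax rate \cite{CD}, with effective dimension $d_{\rm eff}\asymp N^{1/(2\alpha r+1)}$. The two terms of the upper bound balance at $Q\asymp Nd_{\rm eff}$. The estimator in the upper bound is trained without using the test point, so knowing that point in advance saves at most a logarithmic factor.

\subsection{Comparison with literature}

The closest results are those of \cite{CMS,FWY}. Both allow adaptive queries, require a coefficient vector as output, and use specially built block diagonal kernel matrices. The error is measured by the training objective in \cite{CMS} and by the distance to the ridge coefficients in \cite{FWY}. Our lower bounds concern the prediction risk and hold when the output is a single number. Theorem \ref{thm:poly} answers the question of \cite{FWY} in its random design minimax form, and does so for each design satisfying Assumption 2. Theorem \ref{thm:iso} shows that the order $Nd_{\rm eff}$ is not always the right one for prediction. Unlike the lower bound in \cite{FWY}, ours lose logarithmic factors.

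Computing one coordinate of the solution of a linear system was studied in \cite{AKP}, for sparse matrices and without a statistical model. Adaptive matrix-vector queries to Wishart matrices were analyzed in \cite{BHSW} through rotation invariance. That argument uses the fact that a smaller Wishart matrix remains after each query, which fails when only scattered entries are revealed. Wishart matrices restricted to a set of entries were studied in \cite{BBH}, with the set fixed in advance.

Our upper bounds combine known tools. The estimator for Theorem \ref{thm:poly} averages local estimators as in \cite{ZDW}. Following Sun and Wu \cite{SW}, we control the bias of the average by the noise free error of a local estimator, and reduce it by fitting residuals. The noise free error is bounded by the Gaussian range approximation argument of \cite{HMT}.

\section{A framework for lower bounds under adaptive queries}\label{sec:framework}

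All our lower bounds reduce to the following testing problem.

\begin{definition}\label{def:shift}
Let $m\ge0$, $n\ge\max\{N+1,m,3\}$ and $\ell=\log n$. Fix vectors $p_0,\dots,p_N,u$ in a Hilbert space with $\|u\|\le1$, a number $\theta\ge0$, and numbers $\zeta_1,\dots,\zeta_N$ with $|\zeta_i|\le10\sqrt\ell$. Let $g_1,\dots,g_N\sim\mathcal N(0,1)$ and $z_0,\dots,z_N\sim\mathcal N(0,\Omega)$ be independent, where $\Omega\succeq I_m$. Put $g_0=\zeta_0=0$. The \emph{shift model} consists of the two laws $\bP_\sigma$, $\sigma=\pm1$, of the vectors
$$x_i=\big(p_i+(g_i+\sigma\theta\zeta_i)u,\ z_i\big),\qquad i=0,\dots,N.$$
An index $i$ is \emph{exceptional} if $|\ip u{p_i}|>10\sqrt\ell$.
\end{definition}

\begin{theorem}\label{thm:mask}
Consider a test for $\sigma$ that knows all the fixed quantities and makes at most $Q$ adaptive queries $\ip{x_i}{x_j}$, of which at most $Q_0$ involve an exceptional index. There is an absolute constant $c_*>0$ such that, if
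$$\theta^2\Big(1+Q_0\ell+\frac{Q\ell^7}{m+1}\Big)\le c_*,$$
then the two error probabilities of the test sum to at least $1/30$.
\end{theorem}

The proof is given in Section \ref{sec:mask}. We first deduce lower bounds that hold for an arbitrary covariance.

\begin{proposition}\label{prop:fixed}
Fix $\Sigma$, a positive integer $D$ not exceeding the dimension, and $0<\varepsilon\le1$. Let $\ell=\log(N+T+D+2)$. Let $\calR$ be the minimax risk over all $v$ supported on the first $D$ coordinates with $\|v\|^2\le\varepsilon$.
\begin{enumerate}
\item[{\rm(i)}] We have $\calR\ge c\min\{\varepsilon,D/N\}$.
\item[{\rm(ii)}] If $T\le D$, then $\calR\ge c\min\{\varepsilon,DT/(Q\ell^7)\}$.
\item[{\rm(iii)}] If $m\ge1$, $D\ge3m$ and $\lambda_{D-m+1}\le(1-\gamma)\lambda_{2m}$ for some $\gamma\ge0$, then
$$\calR\ge c\gamma^2\min\{\varepsilon,m^2/(Q\ell^7)\}.$$
\end{enumerate}
\end{proposition}

\begin{proof}
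Fix one test point and denote it by $x_0=\Sigma^{1/2}\xi_0$. In (ii) and (iii) we also give the learner responses at the other test points and treat these points as training examples. We first choose an integer $m$, a set $\mathcal I\subset\{m+1,\dots,D\}$, and a unit vector $e$ that is supported on $\mathcal I$ and depends only on the coordinates of $\xi_0$ in $\mathcal I$. Recall that a $\chi^2_j$ variable lies in $[j/2,2j]$ with probability at least $c$.

In (i) take $m=0$, and in (ii) take $m=\lfloor D/2\rfloor$. In both cases let $\mathcal I=\{m+1,\dots,D\}$ and let $e$ be the normalized restriction of $\xi_0$ to $\mathcal I$. With probability at least $c$ we have $\ip e{\xi_0}^2\ge b:=D/4$.

In (iii) let $\mathcal I$ be the union of $\{m+1,\dots,2m\}$ and $\{D-m+1,\dots,D\}$, and let $\xi'$ and $\xi''$ be the restrictions of $\xi_0$ to these two sets. Take
$$e=\frac{\xi''-\kappa\xi'}{\|\xi''-\kappa\xi'\|},\qquad\kappa=\frac{\ip{\xi''}{\Sigma\xi''}}{\ip{\xi'}{\Sigma\xi'}}\le(1-\gamma)\frac{\|\xi''\|^2}{\|\xi'\|^2}.$$
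Then
\begin{equation}\label{eq:orth}
\ip e{\Sigma\xi_0}=0,\qquad\ip e{\xi_0}^2\ge\gamma^2\frac{\|\xi'\|^2\|\xi''\|^2}{\|\xi'\|^2+\|\xi''\|^2}.
\end{equation}
With probability at least $c$ we have $\ip e{\xi_0}^2\ge b:=\gamma^2m/4$.

Draw the coordinates of $v$ in $\mathcal I$ independently from $\mathcal N(0,\vartheta^2)$ and set the others to zero, where $6|\mathcal I|\vartheta^2\le\varepsilon$. Write $v=\bar v+\sigma\theta e$ with $\bar v\perp e$, $\theta\ge0$ and $\sigma=\pm1$. Given $\xi_0$, these three variables are independent and $\sigma$ is uniform. With probability at least $c$ we have $\vartheta\le\theta\le2\vartheta$ and $\|\bar v\|^2\le2|\mathcal I|\vartheta^2$, which imply $\|v\|^2\le\varepsilon$.

For each training example write $\xi_i=\xi_i^\perp+\ip e{\xi_i}e$ and put
$$\zeta_i=\frac{y_i-\ip{\bar v}{\xi_i^\perp}}{\sqrt{1+\theta^2}}=\frac{\sigma\theta\ip e{\xi_i}+\epsilon_i}{\sqrt{1+\theta^2}},\qquad g_i=\frac{\ip e{\xi_i}-\sigma\theta\epsilon_i}{\sqrt{1+\theta^2}}.$$
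Given $\xi_0$ and $v$, the variables $\zeta_i,g_i$ are independent standard normals, independent of $\xi_i^\perp$, and
$$\ip e{\xi_i}=\frac{g_i+\sigma\theta\zeta_i}{\sqrt{1+\theta^2}}.$$
Now condition on $\theta$, $\bar v$, all $\zeta_i$, and the coordinates beyond the $m$th of $\xi_0$ and of all $\xi_i^\perp$. The responses are then fixed and $\sigma$ is still uniform. Multiplying all inputs by a known constant, we may assume $\lambda_{m+1}=1$. The inputs have the form in Definition \ref{def:shift}, where $z_i$ consists of the first $m$ coordinates of $x_i$ and $u=\Sigma^{1/2}e/\sqrt{1+\theta^2}$. For $i\ge1$ the vector $p_i$ consists of the remaining coordinates of $\Sigma^{1/2}\xi_i^\perp$, and $p_0$ of those of $x_0$. Given $\xi_0$ and $v$, each $\ip u{p_i}$ with $i\ge1$ is centered Gaussian with variance at most one. So, with probability at least $1/2$, all $|\zeta_i|\le10\sqrt\ell$, no index $i\ge1$ is exceptional, and $\sum_{i\le N}\zeta_i^2\le4N$.

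The target is $\ip{\bar v}{\xi_0}+\sigma\theta\ip e{\xi_0}$. A prediction $\hat y$ defines a test by choosing the nearer of these two values. If the errors of this test sum to at least $1/30$ whenever the events above hold, then
\begin{equation}\label{eq:prob}
\bP\Big(\|v\|^2\le\varepsilon,\ \big(\hat y-f^*(x_0)\big)^2\ge\vartheta^2b\Big)\ge\pi_0,
\end{equation}
where $\pi_0>0$ is an absolute constant that does not depend on $\vartheta$. A bound of this form for at least half of the test points gives $\calR\ge c\vartheta^2b$. It remains to choose $\vartheta$.

For (i) take $\vartheta^2=\min\{\varepsilon/D,1/N\}/16$. Even if all inputs are revealed, the only observations that depend on $\sigma$ are the numbers $g_i+\sigma\theta\zeta_i$, $i\le N$. Since $\theta^2\sum_{i\le N}\zeta_i^2\le1$, the errors sum to at least $2\bP(g_1>1)>1/30$.

For (iii) take $\vartheta^2=c\min\{\varepsilon/m,m/(Q\ell^7)\}$. By \eqref{eq:orth} we have $\ip u{p_0}=0$, so Theorem \ref{thm:mask} applies with $Q_0=0$.

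For (ii) take $\vartheta^2=c\min\{\varepsilon/D,T/(Q\ell^7)\}$ and $Q_0=8Q/(\pi_0T)$. The prior does not depend on which test point was fixed. Under this prior, at least half of the test points are involved in at most $4Q/T$ queries in expectation. Let $x_0$ be one of them, and stop the learner with output zero if it tries to make more than $Q_0$ queries involving $x_0$. As $T\le2(m+1)$, Theorem \ref{thm:mask} gives \eqref{eq:prob} for the stopped learner. By Markov's inequality the learner is stopped with probability at most $\pi_0/2$. Hence \eqref{eq:prob} holds for the original learner with $\pi_0/2$ in place of $\pi_0$.
\end{proof}

\section{Preliminaries}\label{sec:pre}

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $X^+$ is the pseudoinverse. The first part of the next lemma is \cite[Theorem II.13]{DS}. The second is the formula for the mean of an inverse Wishart matrix.

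\begin{lemma}\label{lem:gauss}
Let $X$ be an $a\times b$ matrix of independent standard normals, with $a\le b$. With probability at least $1-2e^{-t^2/2}$, all $a$ singular values of $X$ are within $\sqrt a+t$ of $\sqrt b$. If $b\ge a+2$, then $\bE[(XX^\top)^{-1}]=I/(b-a-1)$.
\end{lemma}

In particular, consider a linear model with $a$ nondegenerate centered Gaussian features and independent centered noise of variance $s^2$. Least squares on $b\ge a+2$ examples is unbiased and has excess prediction risk
\begin{equation}\label{eq:ols}
s^2a/(b-a-1).
\end{equation}

The following lemma passes from sign vectors to the operator norm, in the spirit of \cite{BL}. A sign vector has entries in $\{0,1,-1\}$.

\begin{lemma}\label{lem:op}
Consider a graph on at most $n$ vertices, with loops allowed, in which each vertex has at most $k\ge1$ neighbors. Let $n\ge3$, $\ell=\log n$, and let $J$ be a matrix with $J_{ij}=0$ unless $i$ and $j$ are neighbors. Suppose that
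$$|\phi^\top J\psi|\le\beta\big(\|\phi\|^2+\|\psi\|^2\big)\sqrt\mu$$
for all $\mu\ge1$ and all sign vectors $\phi,\psi$ such that each vertex in the support of $\phi$ has at most $\mu$ neighbors in the support of $\psi$. Then $\|J\|\le C\beta\sqrt k\,\ell^{3/2}$.
\end{lemma}

\begin{proof}
Let $\phi,\psi$ be any nonzero sign vectors. Call the larger support $U$ and the smaller one $U'$, with sizes $a\ge b$. Discard the vertices of $U$ with no neighbor in $U'$, and list the others by decreasing number of neighbors in $U'$. The $j$th has at most $kb/j$ such neighbors, and the list has length at most $\min\{a,kb\}$. Let $U_0$ contain the positions $j\le b$, and for $t\ge1$ let $U_t$ contain the positions $2^{t-1}b<j\le2^tb$. If $U_t$ is nonempty, then $2^t<2\min\{k,a/b\}$, and each of its vertices has at most $2k2^{-t}$ neighbors in $U'$.

Assign the vertices of $U_t$ independently and uniformly to $2^t$ groups. The number of neighbors of a vertex of $U'$ in one group is binomial with mean at most $k2^{-t}$. By the Chernoff bound it exceeds $\mu_t=20k2^{-t}\ell$ with probability at most $2^{-\mu_t}\le2^{-10\ell}$. There are at most $2n^2$ pairs of a vertex and a group, so some assignment avoids all these events. Between each group and $U'$, the degrees on both sides are then at most $\mu_t$. Applying the hypothesis to each group gives
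$$|\phi^\top J\psi|\le\sum_{t:\,2^t<2a/b}\beta\,2^{t+1}b\sqrt{\mu_t}\le C\beta\sqrt{k\ell}\,\|\phi\|\|\psi\|.$$

Now let $x$ be any vector, with absolute coordinates $x_{(1)}\ge x_{(2)}\ge\cdots$, padded by zeros. Then $x=\sum_j(x_{(j)}-x_{(j+1)})\phi_j$, where $\phi_j$ carries the signs of its $j$ largest coordinates. Moreover,
$$\sum_j(x_{(j)}-x_{(j+1)})\|\phi_j\|\le\sum_jx_{(j)}\big(\sqrt j-\sqrt{j-1}\big)\le\sqrt{2\ell}\,\|x\|.$$
Using this decomposition on both sides of $J$ completes the proof.
\end{proof}

\section{Error bounds for nearly isotropic inputs}\label{sec:iso}

Besides Proposition \ref{prop:fixed}, we need an upper bound for a bias corrected estimator and a lower bound that accounts for the unknown covariance. Both are stated in the setting of Theorem \ref{thm:iso}.

\begin{proposition}\label{prop:bc}
If $Q\ge T$, then $\calR\le C(d/N+dT/Q+\gamma^2\varepsilon)$. If $d/N+d^2/Q\le\varepsilon/32$, then
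$$\calR\le C\Big(\frac dN+\frac{dT}Q+(\gamma^2+\varepsilon)\frac{d^2}Q\Big).$$
\end{proposition}

\begin{proposition}\label{prop:cov}
If $d\ge3$, then $\calR\ge c\varepsilon\min\{\gamma^2,d^2/(Q\ell^7)\}$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:iso}]
Predicting zero has risk at most $\frac32\varepsilon$. This proves the upper bound when $Q<T$ or $d/N>\varepsilon/64$. Suppose that neither holds. If $d^2/Q>\varepsilon/64$, the inner minimum in $\Phi(Q)$ is at least $\gamma^2\varepsilon/64$, and we use the better of zero and the first estimator of Proposition \ref{prop:bc}. Otherwise both bounds of that proposition apply, and we use the best of the three estimators.

For the lower bound put $Q'=Q\ell^7$. We have
\begin{align*}
\Phi(Q')\le{}&\min\{\varepsilon,d/N\}+\min\{\varepsilon,dT/Q'\}\\
&+\gamma^2\min\{\varepsilon,d^2/Q'\}+\varepsilon\min\{\gamma^2,d^2/Q'\}.
\end{align*}
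The first two terms are at most $C\calR$ by Proposition \ref{prop:fixed} (i) and (ii) with $\Sigma=I$ and $D=d$. If $d\le2$, each of the last two terms is at most twice the second. If $d\ge3$, let $m=\lfloor d/3\rfloor$ and $D=3m$, and let $\lambda_j=1$ for $j\le2m$ and $\lambda_j=1-\gamma$ otherwise. Since $\|w\|^2\le2\|v\|^2$, Proposition \ref{prop:fixed} (iii) with $\varepsilon/2$ bounds the third term by $C\calR$. Proposition \ref{prop:cov} does the same for the fourth.
\end{proof}

\subsection{Bias correction}

\begin{proof}[Proof of Proposition \ref{prop:bc}]
For every fixed vector $a$,
\begin{equation}\label{eq:fourth}
\bE\big[\ip ax^2\|x\|^2\big]=a^\top\Sigma a\ {\rm Tr}\,\Sigma+2a^\top\Sigma^2a\le Cd\|a\|^2.
\end{equation}
Let $\hat b=n_1^{-1}\sum_{i\le n_1}y_ix_i$. Its inner products with the test points cost $n_1T$ queries. Its mean is $\Sigma w$, and $\bE\|\hat b-\Sigma w\|^2\le Cd/n_1$ by \eqref{eq:fourth}. Since $\|\Sigma w-w\|^2\le\gamma^2\varepsilon$, the choice $n_1=\lfloor\min\{N,Q/T\}\rfloor$ gives the first bound.

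For the second bound we subtract an estimate of the bias $(\Sigma-I)w$. Put
$$n_1=\lfloor\min\{N,Q/T\}/4\rfloor,\qquad n_2=\lfloor\min\{N,Q/d\}/4\rfloor.$$
The hypothesis gives $n_1\ge n_2\ge8d$ and $d/n_2\le\varepsilon$. Let $\hat w$ be the least squares estimator on the first $n_2$ examples, and let $\hat\Sigma$ be the average of $x_ix_i^\top$ over the next $n_2$ examples. We predict with
$$w^\sharp=\hat b-(\hat\Sigma-I)\hat w.$$
Almost surely $x_1,\dots,x_d$ form a basis. The inner products with this basis determine $x_1,\dots,x_{2n_2}$ and the test points up to a common orthogonal transformation. They therefore determine all $\ip{(\hat\Sigma-I)\hat w}{x_t'}$. In total we use at most $n_1T+(2n_2+T)d\le Q$ queries.

The error decomposes as
$$w^\sharp-w=(\hat b-\Sigma w)-(\Sigma-I)(\hat w-w)-(\hat\Sigma-\Sigma)\hat w.$$
By \eqref{eq:ols}, $\bE\|\hat w-w\|^2\le Cd/n_2$, and so $\bE\|\hat w\|^2\le C\varepsilon$. As $\hat\Sigma$ and $\hat w$ are independent, \eqref{eq:fourth} bounds the mean square of the last term by $C\varepsilon d/n_2$. Thus the risk is at most $C(d/n_1+(\gamma^2+\varepsilon)d/n_2)$, which proves the claim.
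\end{proof}

\subsection{The cost of an unknown covariance}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
We may assume $\gamma>0$. Let $m=\lfloor d/3\rfloor$ and $a^2=\varepsilon/2$. Take independent standard normal $\omega\in\RR$, $\xi\in\RR^m$ and $z\in\RR^{d-m-1}$, and note that $d-m-1\ge m$. For $b\in\RR^m$ put
$$x=(\omega+\ip b\xi,\ \xi,\ z),\qquad y=a\omega+\epsilon.$$
Then $w=a(1,-b,0)$ and $\|\Sigma-I\|\le\|b\|+\|b\|^2$. So Assumption 1 holds whenever $\|b\|\le\gamma/2$. Draw $b\sim\mathcal N(0,\vartheta^2I_m)$ with
$$\vartheta^2=c\min\{\gamma^2/m,\ m/(Q\ell^7)\}.$$

Fix a test point $x_0$ and treat the others as training examples. Let $e=\xi_0/\|\xi_0\|$ and write $b=\bar b+\sigma\theta'e$ with $\bar b\perp e$ and $\theta'\ge0$. With probability bounded below by an absolute constant,
$$m/2\le\|\xi_0\|^2\le2m,\qquad\vartheta\le\theta'\le2\vartheta,\qquad\|\bar b\|^2\le2m\vartheta^2.$$
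On this event $\|b\|\le\gamma/2$ and $\theta'\|\xi_0\|\le1$. The first coordinate of $x_0$ is $s_0=\omega_0+\sigma\theta'\|\xi_0\|$. It lies in $[-1,1]$ with probability bounded below, and in that case the posterior odds of $\sigma$ given $s_0$ lie between $\exp(-2)$ and $\exp(2)$.

Condition on $\bar b,\theta',s_0$, all $\xi_i$ and all training responses. The joint law of the training pairs $(\xi_i,y_i)$ does not depend on $b$, so these odds are unchanged. For $i\ge1$ the first coordinate of $x_i$ equals
$$\Big(\frac{ay_i}{1+a^2}+\ip{\bar b}{\xi_i}\Big)+\frac{g_i+\sigma\theta\zeta_i}{\sqrt{1+a^2}},\qquad\theta=\theta'\sqrt{1+a^2},\quad\zeta_i=\ip e{\xi_i},$$
with independent standard normal $g_i$. This is a shift model in which $u$ is the first basis vector divided by $\sqrt{1+a^2}$. Given $b$ and $x_0$, both $\zeta_i$ and the term in parentheses are centered Gaussian with variance at most one. Hence, with probability at least $1/2$, all $|\zeta_i|\le10\sqrt\ell$ and there is no exceptional index.

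By Theorem \ref{thm:mask}, every test for $\sigma$ then errs with conditional probability bounded below. The target is $f^*(x_0)=a(s_0-\sigma\theta'\|\xi_0\|)$. As in the proof of Proposition \ref{prop:fixed}, we conclude that $\calR\ge ca^2\vartheta^2m$.
\end{proof}

\section{Error bounds for polynomially decaying eigenvalues}\label{sec:poly}

In this section constants may depend on $\alpha,r,a_1,a_2$. The upper bound comes from the following result.

\begin{proposition}\label{prop:dc}
Under Assumptions 2 and 3, for all positive integers $d$ and $M$ there is a learner for one test point that uses at most $CMd$ examples and $CMd^2$ queries, and has risk at most $C(d^{-2\alpha r}+1/M)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Take $d=\lfloor\min\{N^{1/(2\alpha r+1)},Q^{1/(2\alpha r+2)}\}\rfloor$ and $M=\lfloor cd^{2\alpha r}\rfloor$, with $c$ small enough to meet both budgets. If $M\ge1$, Proposition \ref{prop:dc} gives the upper bound. If $M=0$, the claimed bound is of constant order and we predict zero.

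A vector $v$ supported on the first $D$ coordinates satisfies Assumption 3 if $\|v\|^2\le\varepsilon:=\min\{1,\lambda_D^{2r}\}$. Proposition \ref{prop:fixed} (i) with $D=\lceil N^{1/(2\alpha r+1)}\rceil$ gives the first term of the lower bound. For the second, let $m=\lceil(Q\ell^7)^{1/(2\alpha r+2)}\rceil$ and $D=\kappa m$, where the integer $\kappa\ge3$ is a constant with $a_2(\kappa-1)^{-\alpha}\le a_12^{-\alpha-1}$. Then $\lambda_{D-m+1}\le\lambda_{2m}/2$ and $\log(N+D+3)\le C\ell$. Proposition \ref{prop:fixed} (iii) yields
$$\calR\ge c\min\{m^{-2\alpha r},m^2/(Q\ell^7)\}\ge c(Q\ell^7)^{-\frac{\alpha r}{\alpha r+1}}.$$
\end{proof}

\subsection{Fitting residuals and averaging}

\begin{proof}[Proof of Proposition \ref{prop:dc}]
One round uses $D=2d+1$ fresh inputs as centers and $2D+1$ further fresh examples. It regresses the responses on the inner products with the centers. Write the centers as the columns of $\Sigma^{1/2}X$, where $X$ has independent standard normal entries. The features of $x=\Sigma^{1/2}\xi$ are the inner products of $\xi$ with the columns of $\Sigma X$. Let $P$ be the orthogonal projection onto the span of these columns, and write the fitted function as $\ip{\hat v}\xi$.

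Given $X$, the response is $\ip{Pv}\xi$ plus noise that is independent of the features and has variance $1+\|(I-P)v\|^2$. So \eqref{eq:ols} gives, for every $v$,
\begin{equation}\label{eq:round}
\bE[v-\hat v]=(I-\bE P)v,\qquad\bE\|v-\hat v\|^2\le1+2\|v\|^2.
\end{equation}
Changing the sign of a row of $X$ preserves its law and conjugates $P$ by a coordinate reflection. Hence $I-\bE P$ is diagonal. Its $j$th entry is the noise free approximation error $b_j=\bE\|(I-P)e_j\|^2\le1$, where $e_j$ is the $j$th basis vector.

Let $X_1$ consist of the first $d$ rows of $X$. For $j\le d$, the vector $\Sigma XX_1^+e_j/\lambda_j$ lies in the range of $P$ and agrees with $e_j$ in the first $d$ coordinates. The other rows of $X$ are independent of $X_1$, so Lemma \ref{lem:gauss} gives
$$b_j\le\lambda_j^{-2}\,\bE\|X_1^+e_j\|^2\sum_{i>d}\lambda_i^2=\frac1{d\lambda_j^2}\sum_{i>d}\lambda_i^2.$$
Therefore $b_j\le\min\{1,C\lambda_d^2/\lambda_j^2\}$ for all $j$.

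The local estimator performs $\nu=\lceil r/2\rceil$ rounds. Each round is applied to the residuals of the sum of the earlier fits, and $\tilde v$ is the sum of all $\nu$ fits. Applying \eqref{eq:round} conditionally in each round, we obtain $\bE\|v-\tilde v\|^2\le C$ and
$$\|v-\bE\tilde v\|^2=\sum_jb_j^{2\nu}v_j^2\le\sum_jb_j^rv_j^2\le C\lambda_d^{2r}.$$
The local estimator uses at most $Cd$ examples. Their Gram matrix and their inner products with the test point determine its prediction and cost at most $Cd^2$ queries. The average of $M$ independent local estimators has the same bias and has variance at most $C/M$.
\end{proof}

\section{Analysis of adaptive queries}\label{sec:mask}

We now prove Theorem \ref{thm:mask}. The idea is to compensate for the shift of the inputs by moving the $z_i$, so that every queried entry stays the same. This is possible at points that take part in few queries. The move depends on the set of queries, which in turn depends on the $z_i$, and the main task is to control its likelihood cost in spite of this dependence.

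By conditioning on its random seed we may assume that the test is deterministic. We let it run on any symmetric matrix $K$, stopping it if it would exceed a budget. Let $G(K)$ be the set of unordered pairs it queries, viewed as a graph on $\{0,\dots,N\}$ with loops allowed. For a fixed graph $G$, the restriction $K|_G$ determines whether $G(K)=G$ and, if so, the output of the test.

Let $c_0>0$ be a sufficiently small absolute constant and put
\begin{gather*}
L=\lceil\log_2(25n^2)\rceil,\qquad q=\lfloor m/(L+1)\rfloor,\qquad k=\lfloor c_0q/\ell^5\rfloor,\\
\delta_s=2^{-s}/20,\qquad\tau_s=\delta_s\sqrt q.
\end{gather*}
For a graph $G$, let $\Gamma(i)$ be the set of neighbors of $i$. Call $i$ \emph{heavy} if $|\Gamma(i)|>k$ or $\Gamma(i)$ contains an exceptional index, and \emph{light} otherwise. Since $m+1\le C(k+1)\ell^6$, the heavy set $H$ of any graph queried by the test satisfies
\begin{equation}\label{eq:heavy}
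|H|\le\frac{2Q}{k+1}+2Q_0\le\frac{CQ\ell^6}{m+1}+2Q_0.
\end{equation}

For a matrix $M$, let $M^G$ keep the entries $(i,j)$ with $i$ light and $j\in\Gamma(i)$, and replace the others by zero. A \emph{$G$-array} is a matrix $R$ with $R=R^G$. We write $R_i$ for its $i$th row, $|R|=\max_i\|R_i\|$, and $[R]=R+R^\top$. If the heavy rows of $M$ vanish, then $[M^G]$ and $[M]$ agree on $G$. Until Section \ref{subsec:end} we assume $k\ge1$.

\subsection{Fitting a perturbation layer by layer}

After a rotation, $\Omega$ is diagonal. Split the coordinates of the $z_i$ into $L+1$ layers of size $q$. We condition on any leftover coordinates and append them to the $p_i$, which does not change $\ip u{p_i}$. Let $Z_s$ be the $(N+1)\times q$ matrix of layer $s$. We may write
$$Z_s=A_s+\delta_sB_s\quad(0\le s<L),\qquad Z_L=A_L+\delta_0B_L.$$
Here all entries are independent centered Gaussians, those of $B_s$ have variance one, and those of $A_s$ have variance at least $1-\delta_0^2$. The Gram matrix of the $z_i$ is $W=\sum_{s=0}^LZ_sZ_s^\top$.

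Call $A=(A_s)$ \emph{regular} if every submatrix formed by at most $k$ rows of one $A_s$ has smallest singular value at least $\sqrt q/2$. Call $B_s$ regular if every submatrix formed by at most $k$ of its rows has norm at most $2\sqrt q$, and call $B=(B_s)$ regular if all $B_s$ are. By Lemma \ref{lem:gauss} with $t=\sqrt q/4$, both $A$ and $B$ are regular except with probability
\begin{equation}\label{eq:reg}
4(L+1)n^ke^{-q/32}\le0.01.
\end{equation}

In the rest of this subsection we fix a regular $A$ and a graph $G$. Given a $G$-array $R$ and a layer $s<L$, define an $(N+1)\times q$ matrix $\Delta$ as follows. Its heavy rows are zero. For light $i$, the row $\Delta_i$ is the minimum norm solution of
$$\delta_s\ip{\Delta_i}{(A_s)_j}=R_{ij},\qquad j\in\Gamma(i).$$
Thus $\Delta$ is a linear function of $R$ that does not involve $B_s$. Define the residual
$$R'=-\delta_s^2\big(\Delta B_s^\top+\tfrac12\Delta\Delta^\top\big)^G.$$
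Expanding the product shows that
\begin{equation}\label{eq:layer}
(Z_s+\delta_s\Delta)(Z_s+\delta_s\Delta)^\top+[R']=Z_sZ_s^\top+[R]\qquad\hbox{on }G.
\end{equation}
If $B_s$ is regular and $|R|\le\tau_s/2$, then
\begin{equation}\label{eq:contract}
\|\Delta_i\|\le\frac{2\|R_i\|}{\tau_s}\le1,\qquad
\|R_i'\|\le\delta_s^2\Big(2\sqrt q+\frac{\sqrt k}2\Big)\|\Delta_i\|\le5\delta_s\|R_i\|\le\frac{\|R_i\|}4.
\end{equation}
In particular $|R'|\le\tau_{s+1}/2$, and we can pass $R'$ to the next layer. We define the log likelihood ratio $h_s$ of these moves, and its linear part $\Lambda_s$, by $h_L=\Lambda_L=0$ and
\begin{align*}
h_s(R)&=-\ip{B_s}\Delta-\tfrac12\|\Delta\|_F^2+h_{s+1}(R'),\\
\Lambda_s(R)&=-\ip{B_s}\Delta-\delta_s^2\Lambda_{s+1}\big((\Delta B_s^\top)^G\big).
\end{align*}
Each $\Lambda_s$ is a linear functional on $G$-arrays. The residual that reaches the last layer has row norms at most $\tau_L/2\le1/(1000n)$, and that layer absorbs it exactly.

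\begin{lemma}\label{lem:last}
Let $R$ be a fixed $G$-array with $\rho=|R|\le1/(1000n)$. For every Borel set $\calS\subset\RR^G$,
$$\bP\Big(B_L\hbox{ regular},\ (Z_LZ_L^\top+[R])|_G\in\calS\Big)\le2\,\bP\Big((Z_LZ_L^\top)|_G\in\calS\Big).$$
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the open set of matrices $Z$ such that $Z_{\Gamma(i)}$ has smallest singular value larger than $\sqrt q/4$ for every light $i$ that has a neighbor. For such $i$ put $F(Z)_i=Z_{\Gamma(i)}^+(R_{ij})_{j\in\Gamma(i)}$, and let the other rows of $F(Z)$ be zero. This is a smooth vector field on $\mathcal U$ with $\|F\|_F\le4\rho\sqrt{n/q}$. Along its flow, the derivative of $(ZZ^\top)|_G$ equals $[R]|_G$.

For a matrix $X$ of full row rank, the derivative of $X^+$ in the direction $Y$ is
$$-X^+YX^++(I-X^+X)Y^\top(XX^\top)^{-1}.$$
So every partial derivative of an entry of $F$ is at most $32\rho/q$ in absolute value, and $|{\rm div}\,F|\le32n\rho$.

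If $B_L$ is regular, the relevant singular values of $Z_L$ are at least $0.4\sqrt q$, so its trajectory stays in $\mathcal U$ up to time one. The time one map is injective, and its Jacobian is at least $e^{-32n\rho}$ by Liouville's formula. It moves $B_L=(Z_L-A_L)/\delta_0$ by at most $80\rho\sqrt{n/q}$ in Frobenius norm, while $\|B_L\|_F\le2\sqrt{nq}$. Hence it lowers the log density by at most $160n\rho+3200n\rho^2$. As $192n\rho+3200n\rho^2<\log2$, a change of variables proves the lemma.
\end{proof}

\begin{lemma}\label{lem:change}
Let $s<L$ and let $R$ be a fixed $G$-array with $|R|\le\tau_s/2$. For every Borel set $\calS\subset\RR^G$,
$$\bE\Big[\one\big\{B\hbox{ regular},\ (W+[R])|_G\in\calS\big\}e^{h_s(R)}\Big]\le2\,\bP\big(W|_G\in\calS\big).$$
\end{lemma}

\begin{proof}
Run the construction from layer $s$. It produces matrices $\Delta^{(s)},\dots,\Delta^{(L-1)}$ and a final residual $R^*$. Let $\Psi$ be the map on $B'=(B_0,\dots,B_{L-1})$ that adds $\Delta^{(t)}$ to $B_t$ for each $t\ge s$. Since $\Delta^{(t)}$ depends only on $B_s,\dots,B_{t-1}$, this map is a volume preserving bijection. It multiplies the Gaussian density by $e^{h_s(R)}$.

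Let $W'(B')=\sum_{t<L}Z_tZ_t^\top$. Summing \eqref{eq:layer} over the layers gives
$$W+[R]=W'(\Psi B')+Z_LZ_L^\top+[R^*]\qquad\hbox{on }G.$$
The array $R^*$ depends only on $B'$, and $|R^*|\le1/(1000n)$ when $B_0,\dots,B_{L-1}$ are regular. Integrating over $B_L$ with Lemma \ref{lem:last}, we bound the expectation in the statement by
$$2\,\bE\Big[\one\big\{(W'(\Psi B')+Z_LZ_L^\top)|_G\in\calS\big\}e^{h_s(R)}\Big].$$
The change of variables $B'\mapsto\Psi B'$ shows that this equals $2\,\bP(W|_G\in\calS)$.
\end{proof}

\subsection{The likelihood cost on the queried graph}

We now work under the reference law with no shift. The Gram matrix is then $K=K_0+W$, where $K_0$ is the Gram matrix of the vectors $p_i+g_iu$. For a set of indices $H$, let $\eta^H$ be the vector with entries $\zeta_i\one\{i\notin H\}$.

\begin{proposition}\label{prop:cost}
There is an event $\calE$ of probability at least $0.9$ on which $A$ and $B$ are regular, $\max_i|g_i|\le10\sqrt\ell$, and the following hold for $G=G(K)$, its heavy set $H$, and $\eta=\eta^H$.
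\begin{enumerate}
\item[{\rm(i)}] For all $s\le L$ and all $G$-arrays $R$ with $|R|\le\tau_s/2$,
$$h_s(R)\ge\Lambda_s(R)-6\|R\|_F^2/\tau_s^2.$$
\item[{\rm(ii)}] $\Lambda_0\big((\eta\eta^\top)^G\big)\le C(1+|H|\ell+Q\ell^2/q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Condition on $g$ and on a regular $A$. Say that a matrix $M$ is \emph{$s$-admissible} for a graph $G$ if its heavy rows vanish and $|M^G|\le\tau_s/2$. Fix $M$ and $s<L$. For each $G$ for which $M$ is $s$-admissible, apply Lemma \ref{lem:change} with $R=M^G$ and
$$\calS=\{Y|_G:\ Y\hbox{ symmetric},\ G(K_0+Y-[M])=G\}.$$
The event $(W+[R])|_G\in\calS$ is exactly $G(K)=G$. The event $W|_G\in\calS$ is $G(K-[M])=G$, and these events are disjoint for different $G$. Summing over $G$ gives
\begin{equation}\label{eq:mass}
\bE\Big[\one\big\{B\hbox{ regular},\ M\hbox{ is $s$-admissible for }G(K)\big\}\exp h_s\big(M^{G(K)}\big)\Big]\le2.
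\end{equation}

We apply Markov's inequality to \eqref{eq:mass} for two families. The first consists of the matrices $\tau_s\phi\psi^\top/(2\sqrt\mu)$ at layer $s$, where $s<L$, $\mu\in\{1,\dots,k\}$, and $\phi,\psi$ are nonzero sign vectors. At most $n^2(4n)^a$ members have $\|\phi\|^2+\|\psi\|^2=a$. The second consists of the matrices $\eta^{H'}(\eta^{H'})^\top$ at layer $0$, and at most $n^a$ members have $|H'|=a$. By a union bound there is an absolute constant $C_1$, independent of $c_0$, with the following property. Outside an event of probability $0.01$, if $B$ is regular, then all members that are admissible for $G=G(K)$ satisfy
\begin{align}
h_s\Big(\frac{\tau_s}{2\sqrt\mu}(\phi\psi^\top)^G\Big)&\le C_1\ell\big(\|\phi\|^2+\|\psi\|^2\big),\label{eq:fam1}\\
h_0\Big(\big(\eta^{H'}(\eta^{H'})^\top\big)^G\Big)&\le C_1(1+|H'|\ell).\label{eq:fam2}
\end{align}
Let $\calE$ be the event that these bounds hold, $A$ and $B$ are regular, and $\max_i|g_i|\le10\sqrt\ell$. By \eqref{eq:reg} it has probability at least $0.9$. The rest of the argument is deterministic on $\calE$.

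Let $J_s$ be the matrix indexed by the light vertices with entries $\Lambda_s((e_ie_j^\top)^G)$. We prove (i) together with $\|J_s\|\le1/\delta_s$ by downward induction on $s$. Both are trivial for $s=L$. Assume them for $s+1$. By the definitions and the linearity of $\Lambda_{s+1}$,
$$h_s(R)-\Lambda_s(R)=-\tfrac12\|\Delta\|_F^2-\tfrac12\delta_s^2\Lambda_{s+1}\big((\Delta\Delta^\top)^G\big)+h_{s+1}(R')-\Lambda_{s+1}(R').$$
The heavy rows of $\Delta$ vanish, so
$$\Lambda_{s+1}\big((\Delta\Delta^\top)^G\big)=\sum_{i,j}(J_{s+1})_{ij}\ip{\Delta_i}{\Delta_j}\le\frac2{\delta_s}\|\Delta\|_F^2.$$
Together with \eqref{eq:contract} and $\tau_{s+1}=\tau_s/2$, this gives
$$h_s(R)-\Lambda_s(R)\ge-\|\Delta\|_F^2-\frac{6\|R'\|_F^2}{\tau_{s+1}^2}\ge-\Big(4+\frac32\Big)\frac{\|R\|_F^2}{\tau_s^2},$$
which proves (i) for $s$.

Next let $\phi,\psi$ be nonzero sign vectors supported on light vertices. Suppose that each vertex in the support of $\phi$ has at most $\mu\in\{1,\dots,k\}$ neighbors in the support of $\psi$. Then $M=\tau_s\phi\psi^\top/(2\sqrt\mu)$ is $s$-admissible and $\|M^G\|_F^2\le\tau_s^2\|\phi\|^2/4$. By (i) and \eqref{eq:fam1},
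$$\frac{\tau_s}{2\sqrt\mu}\,\phi^\top J_s\psi=\Lambda_s(M^G)\le(C_1+2)\ell\big(\|\phi\|^2+\|\psi\|^2\big).$$
The same holds with $-\phi$ in place of $\phi$. It extends to real $\mu\ge1$ by considering $\min\{k,\lfloor\mu\rfloor\}$. Lemma \ref{lem:op} with $\beta=2(C_1+2)\ell/\tau_s$ now yields
$$\|J_s\|\le\frac{C\sqrt k\,\ell^{5/2}}{\delta_s\sqrt q}\le\frac{C\sqrt{c_0}}{\delta_s}.$$
This constant $C$ does not depend on $c_0$, so the induction closes when $c_0$ is small.

Finally, the entries of $\eta\eta^\top$ are at most $100\ell$ in absolute value. Hence $|(\eta\eta^\top)^G|\le100\ell\sqrt k\le\tau_0/2$ and $\|(\eta\eta^\top)^G\|_F^2\le CQ\ell^2$. Claim (ii) follows from (i) and \eqref{eq:fam2} with $H'=H$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mask}}\label{subsec:end}

We take $c_*\le1$, so that $\theta\le1$. Expectations are under the reference law. For a fixed graph $G$ with heavy set $H$, put $\eta=\eta^H$, $t_j=\ip u{p_j+g_ju}$, and
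$$M_\sigma=\sigma\theta\,\eta t^\top+\tfrac12\theta^2\|u\|^2\eta\eta^\top,\qquad f_\sigma=\sum_{i\in H}\big(\sigma\theta\zeta_ig_i-\tfrac12\theta^2\zeta_i^2\big).$$
Shifting the light points adds $[M_\sigma]$ to the Gram matrix. Shifting the heavy points amounts to multiplying the density of $g$ by $e^{f_\sigma}$. Let $\mathcal O$ be a set of outputs, and let $\calS_G\subset\RR^G$ be the set of answers on which the test queries exactly $G$ and gives an output in $\mathcal O$. Then
\begin{equation}\label{eq:law}
\bP_\sigma(\hbox{output}\in\mathcal O)=\sum_G\bE\Big[e^{f_\sigma}\one\big\{(K+[M_\sigma])|_G\in\calS_G\big\}\Big].
\end{equation}

Suppose first that $k\ge1$, and put $R_\sigma=-M_\sigma^G$. The neighbors of a light vertex are not exceptional. So if $\max_i|g_i|\le10\sqrt\ell$, the entries of $R_\sigma$ are at most $250\theta\ell$ in absolute value, and
$$|R_\sigma|\le250\ell\sqrt k\le\tau_0/2,\qquad\|R_\sigma\|_F^2\le C\theta^2Q\ell^2.$$
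Condition on such a $g$ and on a regular $A$, and apply Lemma \ref{lem:change} with $s=0$ and $R=R_\sigma$ to each term of \eqref{eq:law}. Since $[R_\sigma]+[M_\sigma]$ vanishes on $G$, we obtain
\begin{equation}\label{eq:dom}
\bP_\sigma(\hbox{output}\in\mathcal O)\ge\tfrac12\,\bE\big[\one_\calE\,\one\{\hbox{output on $K$ is in }\mathcal O\}\,X_\sigma\big],
\end{equation}
where $X_\sigma=\exp(f_\sigma+h_0(R_\sigma))$ is evaluated at $G=G(K)$.

The terms of first order in $\theta$ cancel between the two signs. Indeed,
$$f_++f_-=-\theta^2\sum_{i\in H}\zeta_i^2,\qquad R_++R_-=-\theta^2\|u\|^2(\eta\eta^\top)^G.$$
By Proposition \ref{prop:cost} and \eqref{eq:heavy}, on $\calE$ we have
\begin{align*}
\log(X_+X_-)&\ge-\theta^2\sum_{i\in H}\zeta_i^2-\theta^2\|u\|^2\Lambda_0\big((\eta\eta^\top)^G\big)-\frac{6(\|R_+\|_F^2+\|R_-\|_F^2)}{\tau_0^2}\\
&\ge-C\theta^2\Big(1+|H|\ell+\frac{Q\ell^2}q\Big)\\
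&\ge-C\theta^2\Big(1+Q_0\ell+\frac{Q\ell^7}{m+1}\Big)\ \ge\ -1,
\end{align*}
provided that $c_*$ is small enough.

If $k=0$, every vertex with a neighbor is heavy, so $[M_\sigma]$ vanishes on $G$. Then \eqref{eq:dom} follows directly from \eqref{eq:law}, with $X_\sigma=e^{f_\sigma}$ and $\calE$ the whole space. The bound $\log(X_+X_-)\ge-100\theta^2|H|\ell\ge-1$ follows from \eqref{eq:heavy}.

In both cases, \eqref{eq:dom} shows that the two error probabilities sum to at least $\frac12\bE[\one_\calE\min\{X_+,X_-\}]$. Taking $\mathcal O$ to be the set of all outputs, it also gives $\bE[\one_\calE X_\sigma]\le2$. We finish with the Cauchy--Schwarz argument behind Le Cam's inequality \cite[Chapter 2]{Tsy}:
$$\bE\big[\one_\calE\min\{X_+,X_-\}\big]\ge\frac{\big(\bE[\one_\calE\sqrt{X_+X_-}]\big)^2}{\bE[\one_\calE(X_++X_-)]}\ge\frac{0.81}{4e}>\frac1{15}.$$
This proves Theorem \ref{thm:mask}. \qed

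\section{Conclusions and discussions}\label{sec:conclusion}

We determined, up to logarithmic factors, how the minimax prediction risk depends on the number of inner product queries in two Gaussian regression models. Near the identity covariance, a few predictions can be much cheaper than training, and Theorem \ref{thm:iso} gives the full tradeoff. Under polynomial eigenvalue decay the saving disappears. The reason can be seen in \eqref{eq:orth}. Queries involving the test point cheaply measure $\ip v{\Sigma\xi_0}$, whereas the target is $\ip v{\xi_0}$. When the eigenvalues are spread out, some direction changes the target without changing the cheap measurement, and Theorem \ref{thm:mask} shows that each query says little about that direction.

Several questions remain. We have not optimized the factor $\ell^7$, and we do not know whether the test point can be used to save a logarithmic factor. Theorem \ref{thm:iso} assumes that the signal is at most of the order of the noise, and the nearly noise free case is not covered. Our upper bounds use Gaussian inputs. Finally, the lower bounds apply to learners that access the inputs through inner products, and do not restrict methods that read coordinates or compute explicit random features.

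\end{document}
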